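# A Short Proof of the Perturbation Theorem for Best Approximation in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Ng proved that, at a normal point of a differentiable constraint system in a Hilbert space, the perturbation property of best approximation is equivalent to an equality of normal cones, and also to the Lagrange multiplier rule for differentiable convex objectives. We give a short, self-contained proof. One observation about half-spaces shows that the three statements are the same equation between two sets. As an application, we prove directly their companion theorem under the Robinson constraint qualification, assuming that the derivative of the constraint mapping is continuous at the point considered. An example shows that the companion theorem is false without such an assumption.

**Key Words.** Best approximation, perturbation property, normal point, strong CHIP, Robinson constraint qualification.

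## 1. Introduction

Let $X$ be a real Hilbert space and $Y$ a real Banach space. Let $C\subseteq X$ and $K\subseteq Y$ be closed convex sets, and let $G:X\to Y$ be Fréchet differentiable. We consider best approximation from the possibly nonconvex set

$$S:=C\cap G^{-1}(K). \tag{1.1}$$

Projecting onto $C$ is often much easier than projecting onto $S$. One therefore asks whether a point $x_0\in S$ has the *perturbation property*: for every $x\in X$,

$$x_0\in \mathrm P_S(x)\iff x_0=\mathrm P_C(x-G'(x_0)^*\lambda)\ \text{ for some }\lambda\in\mathcal N_K(G(x_0)). \tag{1.2}$$

For finitely many linear constraints, Deutsch, Li and Ward [1, 2] characterized this property by the strong conical hull intersection property (strong CHIP). Nonlinear inequalities were treated by Li and Jin [3] and Li and Ng [4], and later, for nonsmooth descriptions of a convex set in $\mathbb R^n$, by Mohebi [5]. The main theorem of He and Ng [6, Theorem 3.2] covers the general system (1.1). It says that at a normal point, (1.2) is equivalent both to an equality of normal cones and to a multiplier rule.

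The proof in [6], the only one we know in this generality, is elementary but has several layers. It first establishes a five-way equivalence involving two auxiliary minimization problems. It then proves four implications, passing through the projection onto a convexification of $S$. Along the way it quotes a first-order optimality condition, the projection criterion for convex sets and a formula for a polar cone.

In this paper we prove the full theorem from a single proposition about a half-space, applied once to $S$ and once to $C$. This turns all three statements into the same set equation, so no implication has to be proved separately. The auxiliary problems, the auxiliary projection and the polar formula disappear, and the other two quoted facts are absorbed into the proposition. Two hypotheses of the abstract version [6, Theorem 3.1] also become unnecessary.

The proposition itself is classical. It goes back to Guignard's optimality conditions on pseudoconvex sets [7], and it is essentially the equivalence of the first and last statements of [6, Proposition 3.1]. The idea of recovering an identity of cones by varying the objective appears in Gould and Tolle [8] and in [1, 2, 6]. Our point is that nothing more is needed.

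Section 2 fixes the notation and proves the proposition. Section 3 proves the main theorem. Section 4, on which the main theorem does not depend, treats the companion result [6, Theorem 3.3] under the Robinson constraint qualification (RCQ).

## 2. Notations and preliminaries

We identify $X^*$ with $X$, and all derivatives are Fréchet derivatives. The closed convex hull of $W$ is denoted by $\overline{\mathrm{co}}\,W$. For a point $w_0$ of a subset $W$ of a Banach space $Z$, the normal, radial and contingent cones are

$$\begin{aligned}
\mathcal N_W(w_0)&:=\{z^*\in Z^*:\langle z^*,w-w_0\rangle\le0\text{ for all }w\in W\},\\
\mathcal R_W(w_0)&:=\textstyle\bigcup_{t>0}t^{-1}(W-w_0),\\
\mathcal T_W(w_0)&:=\{h: w_0+t_nh_n\in W\text{ for some }t_n\downarrow0,\ h_n\to h\}.
\end{aligned}$$

If $W$ is convex, taking $h_n=h$ shows that

$$W\subseteq w_0+\mathcal T_W(w_0). \tag{2.1}$$

For $W\subseteq X$, the set of points of $W$ nearest to $x$ is denoted by $\mathrm P_W(x)$. Since $C$ is convex, $\mathrm P_C(x)$ has at most one element, and we write $x_0=\mathrm P_C(x)$ for $x_0\in\mathrm P_C(x)$.

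**Definition 2.1** ([6])**.** Put $\mathbf T^G(x_0):=G'(x_0)^{-1}\mathcal T_K(G(x_0))$. A point $x_0\in S$ is *normal* if

$$S\subseteq C\cap(x_0+\mathbf T^G(x_0))\subseteq C\cap(x_0+\overline{\mathrm{co}}\,\mathcal T_S(x_0)).$$

**Proposition 2.1.** Let $W,W_0\subseteq X$ satisfy $x_0\in W\subseteq W_0\subseteq x_0+\overline{\mathrm{co}}\,\mathcal T_W(x_0)$, and let $f:X\to\mathbb R$ be convex and differentiable. Then $x_0$ minimizes $f$ over $W$ if and only if $-f'(x_0)\in\mathcal N_{W_0}(x_0)$.

**Proof.** The second condition says that $W_0-x_0$ lies in $H:=\{h:\langle f'(x_0),h\rangle\ge0\}$. If it holds, convexity gives $f(w)-f(x_0)\ge\langle f'(x_0),w-x_0\rangle\ge0$ for all $w\in W$.

Conversely, let $x_0$ minimize $f$ over $W$. If $x_0+t_nh_n\in W$ with $t_n\downarrow0$ and $h_n\to h$, then

$$\langle f'(x_0),h\rangle=\lim_n\frac{f(x_0+t_nh_n)-f(x_0)}{t_n}\ge0 .$$

Thus $H$ contains $\mathcal T_W(x_0)$. Being closed and convex, it contains $W_0-x_0$. □

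## 3. Perturbation property of best approximation

**Theorem 3.1.** Let $x_0\in S$, let $S_0$ be any set with $S\subseteq S_0\subseteq x_0+\overline{\mathrm{co}}\,\mathcal T_S(x_0)$, and let $N'$ be any subset of $X$. The following are equivalent:

(i) $\mathcal N_{S_0}(x_0)=\mathcal N_C(x_0)+N'$.

(ii) For every $x\in X$, one has $x_0\in\mathrm P_S(x)$ if and only if $x_0=\mathrm P_C(x-x^*)$ for some $x^*\in N'$.

(iii) For every differentiable convex $f:X\to\mathbb R$, the point $x_0$ minimizes $f$ over $S$ if and only if $-f'(x_0)\in\mathcal N_C(x_0)+N'$.

**Proof.** The function $f_x:=\frac12\|\cdot-x\|^2$ satisfies $-f_x'(x_0)=x-x_0$. Proposition 2.1 applies to the pair $(S,S_0)$ and, by (2.1), to the pair $(C,C)$. Hence, for all $x\in X$,

$$x_0\in\mathrm P_S(x)\iff x-x_0\in\mathcal N_{S_0}(x_0),\qquad x_0=\mathrm P_C(x)\iff x-x_0\in\mathcal N_C(x_0). \tag{3.1}$$

So (ii) says that

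$$v\in\mathcal N_{S_0}(x_0)\iff v\in\mathcal N_C(x_0)+N'$$

for every $v$ of the form $x-x_0$. By Proposition 2.1, (iii) says the same for every $v$ of the form $-f'(x_0)$. In both cases $v$ ranges over all of $X$, so both statements are (i). □

Taking $S_0=C\cap(x_0+\mathbf T^G(x_0))$ and $N'=G'(x_0)^*\mathcal N_K(G(x_0))$ gives the main theorem of He and Ng.

**Theorem 3.2.** Let $x_0$ be a normal point of $S$. The following are equivalent:

(i) $\mathcal N_{C\cap(x_0+\mathbf T^G(x_0))}(x_0)=\mathcal N_C(x_0)+G'(x_0)^*\mathcal N_K(G(x_0))$.

(ii) The equivalence (1.2) holds for every $x\in X$.

(iii) For every differentiable convex $f:X\to\mathbb R$, the point $x_0$ minimizes $f$ over $S$ if and only if there is a Lagrange multiplier, that is, some $\lambda\in\mathcal N_K(G(x_0))$ with $-f'(x_0)-G'(x_0)^*\lambda\in\mathcal N_C(x_0)$.

**Remark 3.1.** Theorem 3.1 contains [6, Theorem 3.1]. There $S_0=C\cap(x_0+T_0)$, the set $T_0$ is assumed convex, and $N'$ is assumed to lie in the polar of $T_0$. Neither assumption is used above.

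## 4. Application to systems satisfying (RCQ)

Fix $x_0\in S$ and write $A:=G'(x_0)$ and $y_0:=G(x_0)$. The system (1.1) satisfies (RCQ) at $x_0$ if

$$A\,\mathcal R_C(x_0)-\mathcal R_K(y_0)=Y.$$

The proof of [6, Theorem 3.3] quotes a tangent cone theorem and a conic duality theorem [9, Corollary 2.91 and Theorem 2.187], as well as [4, Lemma 3.1]. We use one estimate instead, and quote only the Baire and Hahn–Banach theorems. The estimate and Proposition 4.2 belong to the theory of Robinson [10] and Zowe and Kurcyusz [11], and the iteration is of the Lyusternik–Graves type [12].

Recall that $\mathcal T_W(w_0)$ is a closed cone contained in $\overline{\mathcal R_W(w_0)}$. These two cones therefore coincide exactly when (2.1) holds, and in particular when $W$ is convex.

**Proposition 4.1.** Suppose that (RCQ) holds at $x_0$ and that $G'$ is continuous at $x_0$. Then there is $\kappa>0$ such that, for all $h\in\mathcal T_C(x_0)$ and $k\in\mathcal T_K(y_0)$,

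$$\limsup_{t\downarrow0}\ t^{-1}\operatorname{dist}(x_0+th,S)\le\kappa\|Ah-k\|. \tag{4.1}$$

**Proof.** Translate so that $x_0=0$ and $y_0=0$. Give $X\times Y$ the maximum norm and put $Q:=C\times K$. By (RCQ), the convex set

$$D:=\{Ax-y:(x,y)\in Q,\ \|(x,y)\|\le1\}$$

is absorbing. By Baire's theorem, $c\overline D$ contains the closed unit ball of $Y$ for some $c>0$. Put $F(x,y):=c(G(x)-y)$ and $L:=F'(0)$. By the continuity of $F'$ at $0$ and the mean value inequality, there is $\delta\in(0,1]$ such that

$$\|Lz\|\le\tfrac18,\qquad\|F(z')-F(z)-L(z'-z)\|\le\tfrac18\|z'-z\|\qquad(\|z\|,\|z'\|\le\delta).$$

Let $\Omega:=\{z\in Q:\|z\|+4\|F(z)\|\le\delta\}$. Given $z\in\Omega$, put $r:=\|F(z)\|\le\frac14$. By the choice of $c$, there is $q\in Q$ with $\|q\|\le1$ and $\|F(z)+rLq\|\le r/8$. The point $z^+:=z+r(q-z)$ lies in $Q$ and satisfies $\|z^+-z\|\le2r$. Hence $\|z^+\|\le\delta$ and

$$\|F(z^+)\|\le\|F(z)+rLq\|+r\|Lz\|+\tfrac18\|z^+-z\|\le r/2 .$$

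It follows that $z^+\in\Omega$, so the step can be repeated. The iterates converge to a zero of $F$ in $Q$ within distance $2r(1+\frac12+\cdots)=4r$ of $z$. The first coordinate of this zero lies in $S$. Thus

$$\operatorname{dist}(x,S)\le4c\|G(x)-y\|\quad\text{for all }(x,y)\in\Omega .$$

If $h\in\mathcal R_C(0)$ and $k\in\mathcal R_K(0)$, then $(th,tk)\in\Omega$ for small $t>0$, and (4.1) follows with $\kappa=4c$. Both sides of (4.1) are Lipschitz in $(h,k)$, so it extends to the closures of these cones. □

**Proposition 4.2.** Under the assumptions of Proposition 4.1:

(a) $\mathcal T_S(x_0)=\mathcal T_C(x_0)\cap\mathbf T^G(x_0)$.

(b) $\mathcal N_S(x_0)\subseteq\mathcal N_C(x_0)+A^*\mathcal N_K(y_0)$.

**Proof.** (a) Let $x_0+t_nh_n\in S$ with $t_n\downarrow0$ and $h_n\to h$. Then $h\in\mathcal T_C(x_0)$ and $Ah=\lim_n t_n^{-1}(G(x_0+t_nh_n)-y_0)\in\mathcal T_K(y_0)$. The reverse inclusion follows from (4.1) with $k=Ah$.

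(b) Let $v\in\mathcal N_S(x_0)$. For $s\in S$, $h\in X$ and $t>0$,

$$t\langle v,h\rangle\le\langle v,x_0+th-s\rangle\le\|v\|\,\|x_0+th-s\|.$$

By (4.1), the convex cone

$$E:=\{(Ah-k,\langle v,h\rangle):h\in\mathcal T_C(x_0),\ k\in\mathcal T_K(y_0)\}\subseteq Y\times\mathbb R$$

is therefore disjoint from the open convex set $U:=\{(y,\tau):\tau>\kappa\|v\|\|y\|\}$. By separation, some continuous linear functional is nonpositive on $E$ and positive on $U$. Since $(0,1)\in U$, it can be scaled to the form $(y,\tau)\mapsto\tau-\langle\lambda,y\rangle$ with $\lambda\in Y^*$. Then

$$\langle v-A^*\lambda,h\rangle+\langle\lambda,k\rangle\le0\quad\text{for all }h\in\mathcal T_C(x_0),\ k\in\mathcal T_K(y_0).$$

Taking $h=0$ gives $\lambda\in\mathcal N_K(y_0)$, and taking $k=0$ gives $v-A^*\lambda\in\mathcal N_C(x_0)$. □

**Theorem 4.1.** Suppose that (RCQ) holds at $x_0\in S$ and that $G'$ is continuous at $x_0$. Then each of the statements (ii) and (iii) of Theorem 3.2 is equivalent to

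$$\mathcal T_S(x_0)=\overline{\mathcal R_S(x_0)}. \tag{4.2}$$

These conditions imply that $x_0$ is normal, and they hold if $S$ is convex.

**Proof.** As noted above, (4.2) means $S\subseteq x_0+\mathcal T_S(x_0)$, which holds for convex $S$.

Assume (4.2) and put $S_0:=C\cap(x_0+\mathbf T^G(x_0))$. Proposition 4.2(a) gives $S\subseteq S_0\subseteq x_0+\mathcal T_S(x_0)$, so $x_0$ is normal. By Proposition 4.2(b) and the definition of $S_0$,

$$\mathcal N_{S_0}(x_0)\subseteq\mathcal N_S(x_0)\subseteq\mathcal N_C(x_0)+A^*\mathcal N_K(y_0)\subseteq\mathcal N_{S_0}(x_0).$$

Theorem 3.2 now yields (ii) and (iii).

Next, (iii) implies (ii): take $f=f_x$ and use the second equivalence in (3.1), which involves only $C$.

Finally, assume (ii), and let $s\in S$ and $\lambda\in\mathcal N_K(y_0)$. For $t>0$, the point $x=x_0+tA^*\lambda$ satisfies the right side of (1.2) with multiplier $t\lambda$. Hence $\|x-x_0\|\le\|x-s\|$, that is,

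$$2t\langle\lambda,A(s-x_0)\rangle\le\|s-x_0\|^2 .$$

Letting $t\to\infty$ gives $\langle\lambda,A(s-x_0)\rangle\le0$. Since $\mathcal T_K(y_0)$ is a closed convex cone with polar $\mathcal N_K(y_0)$, separation shows that $A(s-x_0)\in\mathcal T_K(y_0)$. Also $s-x_0\in\mathcal T_C(x_0)$, so $s-x_0\in\mathcal T_S(x_0)$ by Proposition 4.2(a). This proves (4.2). □

Continuity of $G'$ is not mentioned in [6, Theorem 3.3], but it enters that proof through [9, Corollary 2.91]. The following example, based on Kakutani's use of a shift to avoid fixed points [13], shows that it cannot simply be omitted. Theorems 3.1 and 3.2 do not need it.

**Example 4.1.** Define a smooth map $\varphi:\ell^2\to\ell^2$ by

$$\varphi(u):=\frac{(1-\|u\|^2,\,2u_1,\,2u_2,\dots)}{1+\|u\|^2}.$$

Then $\|\varphi(u)\|=1$ for all $u$. A fixed point would be a unit vector with $u=(0,u_1,u_2,\dots)$, which is impossible. Let $X=C=\mathbb R\times\ell^2$, $Y=\ell^2$, $K=\{0\}$, and

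$$G(t,u):=u-t^2\varphi(u/t^2)\quad(t\ne0),\qquad G(0,u):=u .$$

The map $G$ is smooth where $t\neq0$. Since $\|G(t,u)-u\|=t^2$, it is also differentiable at each point $(0,u)$, with derivative $A(\tau,h)=h$. Thus (RCQ) holds at $x_0=0$.

As $\varphi$ has no fixed point, $S=\{0\}$, so (4.2) holds. For $x=(1,0)$ we have $0\in\mathrm P_S(x)$, whereas $\mathrm P_C(x-A^*\lambda)=(1,-\lambda)\ne0$ for every $\lambda$. Hence (1.2) fails.
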